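# How Many Derivatives Does Prescribed-Time Extremum Seeking with Delays and Bounded Gains Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espitia, Poveda and Krstic achieved prescribed-time extremum seeking (ES) for quadratic maps with a Newton scheme that uses delays and bounded periodic gains. We ask whether the Hessian is really needed, and what becomes of the method when the map is not quadratic. We study the target (averaged) dynamics of such algorithms, allowing any finite-dimensional, locally Lipschitz system with finitely many constant delays. The maps are smooth and strongly concave, with bounded second and third derivatives. For scalar maps with output delay $D$, and no data before time $D$, we find all prescribed times $T^\star$ at which global exact convergence is possible. With values and gradients there are none. With the Hessian the condition is $T^\star>3D$. With the third derivative it is $T^\star>2D$, and further derivatives do not help. The impossibility for gradient schemes holds in every dimension, even without map delay. We also implement the scalar Hessian scheme with a sinusoidal dither, obtaining semi-global practical prescribed-time convergence on an infinite horizon.

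## I. Introduction

### A. Literature on ES with delays

An ES algorithm estimates derivatives of an unknown map by demodulating a probing signal, and feeds them to an optimizer. Newton-based algorithms [1] estimate the Hessian so that the convergence rate does not depend on it. Higher derivatives can be demodulated too [2]. Output delays were compensated by predictors in [3]. Recent work treats large unknown time-varying delays [4] and the delay robustness of gradient ES on non-quadratic maps [5]. These results do not assign a settling time.

### B. Literature on finite-in-time ES

A settling time can be assigned through non-Lipschitz dynamics [6], [7] or through singular time-varying gains [8], [9]. Both mechanisms work with the gradient alone.

A third mechanism combines a delay with a bounded periodic gain. It goes back to Hale and Verduyn Lunel [10, Ch. 3], Karafyllis [11] and Insperger [12]. It was developed for linear systems in [13], and recently for static output feedback in [14].

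The closest work to ours is [15], which brought this mechanism to ES under the name KHV (Karafyllis, Hale, Verduyn Lunel). Its Newton algorithm has an averaged system that reaches the maximizer of a quadratic map exactly, with a guaranteed settling time larger than $6D$. The resulting ES theorem is local and holds on compact time intervals.

### C. Contributions

In [15] the Hessian serves to normalize the loop gain. On a quadratic map, however, differences of gradients already determine the Hessian. Whether it must be measured is therefore a question about non-quadratic maps. To our knowledge this question has not been asked. For strongly concave maps and Lipschitz schemes with pointwise delays, we prove the following.

1. No scheme that uses only values and gradients is exact. It fails arbitrarily close to any given map, in any dimension and for any $D\ge0$ (Theorem 2).
2. For scalar maps, the infimum of the settling times of globally exact schemes is $3D$ with the Hessian and $2D$ with three or more derivatives (Theorem 1). The schemes that approach these limits are explicit scalar equations with periodic gains.
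3. A dither implementation of the scalar Hessian scheme has error $O(a^2)+O_a(1/\omega)$ at all times after any prescribed $T^\star>3D$, semi-globally (Theorem 3).

Lower bounds such as those of [16], [17] concern rates of convergence. We borrow from [16] the idea of modifying the map in response to the algorithm. In the scalar case, though, the modification cannot be hidden, because a single sweep sees the map on a whole interval around its maximizer. The obstructions in Theorem 2 and in the bound $3D$ come from what a Lipschitz system can compute from these data.

### D. Organization

Section II states the problem and the key identity. Section III gives the exact schemes. Section IV contains the main results and a discussion. The two longer proofs are in the Appendix.

**Notation.** $J^rQ=(Q,\nabla Q,\dots,\nabla^rQ)$. The Lebesgue measure of a set $S$ is $|S|$. The function $\operatorname{sat}_b$ is the projection onto $[-b,b]$, and $\operatorname{mm}(x,y)$ is the median of $x$, $y$ and $0$. Both $(b,x)\mapsto\operatorname{sat}_b(x)$ and $\operatorname{mm}$ are globally Lipschitz. Integrals between two real endpoints are oriented.

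## II. Preliminaries and Problem Description

Fix known constants $0<\mu<L$, $\kappa>0$ and $D\ge0$, and put $\Lambda=L/\mu$. Let $\mathcal Q$ be the class of $C^\infty$ maps $Q:\mathbb R^n\to\mathbb R$ whose Hessian is $\kappa$-Lipschitz and satisfies $\mu I\le-\nabla^2Q\le LI$. The maximizer is denoted $\theta^\star=\theta^\star(Q)$.

### A. Schemes with bounded gains

A *scheme of order $r$* receives

$$Y(t)=J^rQ(\theta(t-D))\quad(t\ge D),\qquad Y(t)=0\quad(t<D).$$

Thus time is counted from the start of probing. The scheme has a finite-dimensional state $X$ with a continuous initial function, and evolves by

$$\dot X(t)=F\Big(t,\big(X(t-\tau_i),Y(t-\tau_i)\big)_{i=0}^m\Big),\qquad \theta(t)=\Theta(t,X(t)).\tag{1}$$

The delays $\tau_i\ge0$ are constant. The functions $F$ and $\Theta$ are continuous. They are locally Lipschitz in their arguments other than $t$, uniformly on bounded time intervals, which is what "bounded gains" means here. The first $n$ components of $X$ form the estimate $\hat\theta$.

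The scheme is *exact at $T^\star$* if, for every $Q\in\mathcal Q$ and every initial function, the solution exists for all $t\ge0$ and

$$\hat\theta(t)=\theta^\star\qquad\text{for all }t\ge T^\star .$$

Apart from the start-up convention, the averaged system of [15] is a scheme of order 2. Exactness is the property that lets accuracy at the prescribed time be improved by tuning the demodulator alone, with the optimizer's gains fixed.

**Lemma 1.** *Fix a scheme of order $r$, an initial function, and $Q\in\mathcal Q$ whose solution exists on $[0,\bar T]$. There are $\rho,C>0$ with the following property. If $\|Q_i-Q\|_{C^{r+1}}<\rho$ for $i=1,2$, then the corresponding solutions exist on $[0,\bar T]$, stay in a fixed compact set, and satisfy*

$$|X_1(t)-X_2(t)|+|\theta_1(t)-\theta_2(t)|\le C\int_0^{\max\{0,t-D\}}\big|J^r(Q_1-Q_2)(\theta_1(s))\big|\,ds.\tag{2}$$

*Proof.* While both solutions stay within distance 1 of the solution for $Q$, the local Lipschitz continuity of $J^rQ_2$ and $\Theta$ gives

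$$|Y_1(s+D)-Y_2(s+D)|\le|J^r(Q_1-Q_2)(\theta_1(s))|+C|X_1(s)-X_2(s)|.$$

Integrating (1) and applying Grönwall's inequality gives (2). Taking $Q_1=Q$ in (2) shows that the distance 1 is never reached if $\rho$ is small. ∎

### B. Key idea: two sweeps that meet at the maximizer

Let $n=1$ and define

$$e=Q'/\mu,\qquad u=-Q''/\mu\in[1,\Lambda],\qquad G(x)=x+e(x).$$

Then $e'=-u$, $G'=1-u$ and $G(\theta^\star)=\theta^\star$. Since $u\ge1$, the maximizer lies between any point $x_0$ and $x_1=G(x_0)$.

One could sweep from $x_0$ to $x_1$ and integrate the constant 1 until the gradient changes sign. This gives $\theta^\star-x_0$, but it needs a relay. A Lipschitz system can stop an integral at $\theta^\star$ if the integrand vanishes there. The next lemma provides such an integrand by comparing the Hessians at $x$ and $G(x)$.

**Lemma 2.** *Let*

$$\sigma(x)=\operatorname{sat}_{\frac\kappa\mu|\operatorname{mm}(e(x),e(x_0))|}\Big(\frac1{u(x)}-\frac1{u(G(x))}\Big).$$

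*Then*

$$\theta^\star-x_0=\int_{x_0}^{x_1}\Big[\frac1{u(x)}+(u(x)-1)\,\sigma(x)\Big]dx,\tag{3}$$

$$\theta^\star-x_0=\frac{e(x_0)}{u(x_0)}-\int_{x_0}^{x_1}\operatorname{mm}(e(x),e(x_0))\,\frac{u'(x)}{u(x)^2}\,dx.\tag{4}$$

*Proof.* The median equals $e(x)$ between $x_0$ and $\theta^\star$, and vanishes between $\theta^\star$ and $x_1$. The function $1/u$ is $(\kappa/\mu)$-Lipschitz and $|G(x)-x|=|e(x)|$. So the saturation is inactive on the first interval, and $\sigma=0$ on the second. Using $G'=1-u$,

$$\begin{aligned}\int_{x_0}^{x_1}(u-1)\sigma\,dx&=\int_{x_0}^{\theta^\star}\Big(1-\frac1u+\frac{G'}{u\circ G}\Big)dx\\&=\theta^\star-x_0-\int_{x_0}^{\theta^\star}\frac{dx}u+\int_{x_1}^{\theta^\star}\frac{dx}u .\end{aligned}$$

This is (3). For (4), integrate $(e/u)'=-1-eu'/u^2$ from $x_0$ to $\theta^\star$. ∎

Identity (4) is the classical Newton step with an integral remainder. Identity (3) replaces its third derivative by a second sweep.

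## III. Exact KHV Schemes for Non-Quadratic Maps

Let $n=1$, $T>D$ and $0<\delta\le T$. Define a pulse of unit integral by

$$k(s)=\tfrac4\delta\sin^2(2\pi s/\delta)\ \text{ on }[\delta/2,\delta],\qquad k(s)=0\ \text{ elsewhere.}$$

For $j=1,2,3$, let $\mathcal K_j$ be the $4T$-periodic gain equal to $k(t-jT)$ on $[0,4T]$. Take $\theta=\hat\theta$ and write

$$e_j=e(\hat\theta(t-jT)),\qquad u_j=u(\hat\theta(t-jT)).$$

These signals are read from $Y(t-jT+D)$. The reading of $u_j$ is clipped to $[1,\Lambda]$, which does not alter true values. The scheme of order 2 is

$$\begin{aligned}\dot{\hat\theta}={}&\mathcal K_1(t)\,e_1+\mathcal K_2(t)(1-u_1)\,e_2\\&+\mathcal K_3(t)(u_2-1)\Big[1-\frac1{u_2}+\operatorname{sat}_{\frac\kappa\mu|\operatorname{mm}(e_2,e_3)|}\Big(\frac1{u_2}-\frac1{u_1}\Big)\Big]e_3 .\end{aligned}\tag{5}$$

With $u_1'=u'(\hat\theta(t-T))$, the scheme of order 3 is

$$\dot{\hat\theta}=\mathcal K_1(t)\,e_1+\mathcal K_2(t)\Big[\frac1{u_2}-1-\operatorname{mm}(e_1,e_2)\frac{u_1'}{u_1^2}\Big]e_2 .\tag{6}$$

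**Lemma 3.** *Scheme (5) is exact at $3T+\delta$, and scheme (6) is exact at $2T+\delta$. The solutions of (5) satisfy*

$$|\hat\theta(t)-\theta^\star|\le2\Lambda^2|\hat\theta(0)-\theta^\star|,\qquad t\ge0.\tag{7}$$

*Proof.* Let $x_0=\hat\theta(0)$ and $s\in[0,T]$. On $[0,T]$ the state rests at $x_0$. For both schemes, therefore,

$$\hat\theta(T+s)=p(s):=x_0+e(x_0)\int_0^sk,$$

which runs from $x_0$ to $x_1$.

Consider (5). At time $2T+s$ the velocity is $(1-u(p))\dot p=\frac d{ds}G(p)$. Since $\hat\theta(2T)=x_1=G(p(0))$, we get $\hat\theta(2T+s)=G(p(s))$.

At time $3T+s$ we have $e_3=e(x_0)$, $e_2=e(p)$, $u_2=u(p)$ and $u_1=u(G(p))$. The three displacements add up to

$$\int_{x_0}^{x_1}\Big[1+(1-u)+\frac{(u-1)^2}u+(u-1)\sigma\Big]dx .$$

The first three terms sum to $1/u$. By (3), the total is $\theta^\star-x_0$.

For (6), the two displacements add up to the right-hand side of (4). In both cases the last pulse ends at the stated time. In all later periods the velocity has the factor $e(\theta^\star)=0$.

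Finally, the bracket in (5) lies between $1-1/u_2$ and $1-1/u_1$, hence in $[0,1]$. The path length over one period is thus at most $(2\Lambda-1)|e(x_0)|\le(2\Lambda^2-\Lambda)|x_0-\theta^\star|$. This gives (7). ∎

## IV. Main Results, Discussion and Extension to Multivariable Maps

### A. Main results

**Theorem 1.** *Let $n=1$, $D\ge0$ and $T^\star>0$. A scheme of order $r$ that is exact at $T^\star$ exists if and only if*

$$r=2\ \text{ and }\ T^\star>3D,\qquad\text{or}\qquad r\ge3\ \text{ and }\ T^\star>2D.$$

For $r\le1$ the failure is local and occurs in every dimension. Call $Q\in\mathcal Q$ an *interior map* if it satisfies the defining bounds with constants $\mu'>\mu$, $L'<L$ and $\kappa'<\kappa$.

**Theorem 2.** *Let $n\ge1$ and $D\ge0$. Fix a scheme of order at most 1, an initial function, and an interior map $Q$ whose solution exists on $[0,T^\star]$. For every integer $q\ge3$ and every $\epsilon>0$, there is a smooth function $\beta$, supported in the $\epsilon$-ball around $\theta^\star(Q)$, such that $\|\beta\|_{C^q}<\epsilon$, $Q+\beta\in\mathcal Q$, and*

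$$\hat\theta(T^\star;Q+\beta)\ne\theta^\star(Q+\beta).$$

*Proof.* See Appendix A. ∎

**Lemma 4.** *For $n=1$ and $D>0$, no scheme of order 2 is exact at $3D$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Sufficiency follows from Lemma 3, with $T-D$ and $\delta$ small. Theorem 2 excludes $r\le1$. Lemma 4 excludes $r=2$ with $T^\star\le3D$.

It remains to exclude $T^\star\le2D$ for every $r$. Fix the initial function. The compact set $\theta([0,D])$ does not depend on $Q$. Choose two maps in $\mathcal Q$ that agree near this set and have different maximizers, for example a quadratic with a distant maximizer and a small local perturbation of it. They produce the same $Y$ on $[0,2D]$, hence the same $\hat\theta(2D)$. The scheme fails on one of them. ∎

### B. KHV extremum seeking from output measurements

We now assume that only $y(t)=Q(\theta(t-D))$ is measured, with $n=1$. Set $\theta(t)=\hat\theta(t)+a\sin(\omega(t+D))$ and $\Pi=2\pi/\omega$, and define

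$$M(t)=\tfrac2a(\sin\omega t+\sin3\omega t),\qquad N(t)=-\tfrac8{a^2}\cos2\omega t,$$

$$\hat Q_1(t)=\frac1\Pi\int_{t-\Pi}^tM(s)y(s)\,ds,\qquad \hat Q_2(t)=\frac1\Pi\int_{t-\Pi}^tN(s)y(s)\,ds .$$

The ES algorithm is (5) with

$$e_j=\hat Q_1(t-jT+D)/\mu,\qquad u_j=-\hat Q_2(t-jT+D)/\mu\ \text{ clipped to }[1,\Lambda].\tag{8}$$

Moving-average demodulation is known from [18], and the smoothing effect of a dither from [19]. The third harmonic in $M$ makes both estimates derivatives of the *same* smoothed map, as identity (3) requires.

**Theorem 3.** *Let $n=1$ and $T^\star>3D$, and choose $T>D$ and $0<\delta\le T$ with $3T+\delta\le T^\star$. For every $a,R>0$ there is $c>0$ such that the following holds for all $\omega\ge2c$ and all $Q\in\mathcal Q$. Every solution of (5), (8) with $|\hat\theta(0)-\theta^\star|\le R$ satisfies*

$$|\hat\theta(t)-\theta^\star|\le\frac{\kappa a^2}{12\mu}+c\Big(\frac c\omega\Big)^{2^{\ell+1}-1}\qquad\text{for all }t\ge T^\star+4\ell T,\quad\ell=0,1,2,\dots$$

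*For quadratic maps the first term can be omitted.*

*Proof.* Let $\langle\cdot\rangle$ be the mean over $\varphi\in[0,2\pi]$, and put

$$Q_a(x)=\tfrac83\big\langle\cos^4\varphi\;Q(x+a\sin\varphi)\big\rangle .$$

This is an average of translates of $Q$, so $Q_a\in\mathcal Q$. For smooth $f$ and periodic $v$, integration by parts gives

$$\langle v\cos\varphi\;f'(x+a\sin\varphi)\rangle=-\tfrac1a\langle v'\,f(x+a\sin\varphi)\rangle .$$

Apply this with $v=\cos^3\varphi$ and then with $v=\sin\varphi\cos\varphi$:

$$\begin{aligned}Q_a'(x)&=\tfrac2a\langle(\sin\varphi+\sin3\varphi)\,Q(x+a\sin\varphi)\rangle,\\ Q_a''(x)&=-\tfrac8{a^2}\langle\cos2\varphi\;Q(x+a\sin\varphi)\rangle.\end{aligned}\tag{9}$$

Since $\frac83\langle\cos^4\varphi\sin^2\varphi\rangle=\frac16$, Taylor's formula gives $|Q_a'(\theta^\star)|\le\kappa a^2/12$. The maximizer $\theta_a^\star$ of $Q_a$ is thus within $\kappa a^2/(12\mu)$ of $\theta^\star$. It equals $\theta^\star$ if $Q$ is quadratic.

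Put $R'=R+\kappa a^2/(12\mu)$ and $d_\ell=|\hat\theta(4\ell T)-\theta^\star_a|$, and suppose $d_\ell\le R'$. Below, constants depend only on $\mu,L,\kappa,\delta,a,R$. We may assume $\Pi\le\delta/2$. Then each averaging window used by an active gain covers values of $\hat\theta$ from a single quarter of the current period.

The state rests during the first quarter. By (9), the last factor of each active term of (5) is exactly $Q_a'(\hat\theta(4\ell T))/\mu$. The path-length bound in the proof of Lemma 3 uses only this fact and the clipping. So throughout the period,

$$|\hat\theta-\theta_a^\star|\le2\Lambda^2d_\ell,\qquad|\dot{\hat\theta}|\le Cd_\ell .\tag{10}$$

By (9) and (10), every other estimate in use differs by at most $C\Pi d_\ell$ from the corresponding derivative of $Q_a$ at $\hat\theta(t-jT)$.

Now compare with the exact scheme (5) for $Q_a$, started from $\hat\theta(4\ell T)$. The first sweeps coincide. The second sweeps differ by at most $C\Pi d_\ell^2$. In the last quarter, $e_2$, $u_2$ and $u_1$ therefore differ by at most $C\Pi d_\ell$, and the coefficient of $e_3$ is Lipschitz in them. By Lemma 3,

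$$d_{\ell+1}\le Cd_\ell^2/\omega .$$

For $\omega\ge2CR'$, induction gives $d_\ell\le R'(CR'/\omega)^{2^\ell-1}$. The state is constant on $[4\ell T+3T+\delta,\,4(\ell+1)T]$, and (10) applies in every later period. This proves the bound. ∎

### C. Multivariable maps without delay

**Corollary 1.** *Let $D=0$, $n\ge1$ and $T^\star>0$. A scheme of order $r$ that is exact at $T^\star$ exists if and only if $r\ge2$.*

*Proof.* Necessity is Theorem 2. For sufficiency, combine the continuous Newton method [20] with the KHV gain:

$$\dot{\hat\theta}(t)=-\mathcal K_1(t)\,[\nabla^2Q(\hat\theta(t))]^{-1}\nabla Q(\hat\theta(t-T)),\qquad T+\delta\le T^\star .$$

The Hessian reading is first projected onto $\{H=H^\top:\mu I\le-H\le LI\}$, so this is a scheme of the form (1). For $s\in[0,T]$ we get $\nabla Q(\hat\theta(T+s))=(1-\int_0^sk)\,\nabla Q(\hat\theta(0))$. The state reaches $\theta^\star$ by time $T+\delta$ and stays there. ∎

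### D. Discussion

*Comparison with [15].* For scalar maps, Theorem 3 removes the quadratic assumption and is semi-global on an infinite horizon. In exchange it uses known bounds $\mu,L,\kappa$. For the delay $D=5$ of the example in [15], whose settling time is 50, the choice $T=5.2$, $\delta=0.4$ gives 16. No globally exact scheme of order 2 attains 15.

*Role of the assumptions.* With a relay, one gradient sweep is exact at any $T^\star>2D$, as seen in Section II-B. The need for the Hessian and the extra delay at order 2 are thus both costs of Lipschitz continuity. The bounds $2D$ and $3D$ use the fact that no bounded set containing $\theta^\star$ is known in advance. Theorem 2 does not.

*Further consequences of Theorem 2.* By Lemma 1, failure persists under $C^2$-small changes of the map. Gaussian smoothing preserves $\mathcal Q$, so each gradient scheme also fails on real-analytic maps. Moreover, the algorithm of Theorem 3 is itself a scheme of order 0, since a moving average is a difference of delayed integrator states. It therefore cannot be exact on all of $\mathcal Q$, and neither can any other dither algorithm of the form (1).

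## V. Conclusion

For Lipschitz schemes with pointwise delays, exact prescribed-time optimization of general strongly concave maps requires the Hessian. For scalar maps the Hessian also suffices despite the map delay, and the limit on the global settling time is $3D$. The third derivative lowers this limit to $2D$, which no further derivative improves. Our exact schemes for delayed maps contain corners. We do not know whether smooth right-hand sides can achieve the same.

## Appendix

Fix $\psi\in C_c^\infty(\mathbb R^n)$, supported in the unit ball and equal to the first coordinate near $0$. Put

$$\beta_{w,c}(x)=w\,\psi((x-c)/w),\qquad 0<w\le1 .$$

The value and gradient of $\beta_{w,c}$ are bounded uniformly in $w$.

### A. Proof of Theorem 2

The idea is that a gradient scheme can correct for a narrow perturbation only by dwelling at the maximizer, and that this dwelling can be postponed indefinitely.

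Let $\mathcal U$ be the set of maps $Q+\beta$, where $\beta$ is smooth, compactly supported in the open $\epsilon$-ball around $\theta^\star(Q)$, and $\|\beta\|_{C^q}<\epsilon$. Decrease $\epsilon$ so that $\mathcal U\subset\mathcal Q$ and Lemma 1 applies on $[0,T^\star]$. Every $P\in\mathcal U$ has its maximizer in that ball, because $\nabla P=\nabla Q\ne0$ outside it. Define the dwell time

$$\Delta_t(P)=\big|\{s\in[0,t]:\theta(s;P)=\theta^\star(P)\}\big| .$$

Let $P\in\mathcal U$, $c=\theta^\star(P)$ and $P_\lambda=P+\lambda\beta_{w,c}$. For each small $w$, there is an interval of values of $\lambda$ around 0 on which the following hold:

- $P_\lambda\in\mathcal U$;
- $|\theta(s;P_\lambda)-\theta(s;P)|\le w$ on $[0,T^\star]$;
- the maximizer $c_\lambda$ of $P_\lambda$ lies where $\beta_{w,c}$ is linear.

The last property gives $\nabla P(c_\lambda)=-(\lambda,0,\dots,0)$, so

$$|c_\lambda-c_{\lambda'}|\ge|\lambda-\lambda'|/L .\tag{11}$$

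By the second property and (2), for $s\le t\le T^\star$,

$$\begin{aligned}&|\theta(s;P_\lambda)-\theta(s;P_{\lambda'})|+|\hat\theta(s;P_\lambda)-\hat\theta(s;P_{\lambda'})|\\&\qquad\le C_0|\lambda-\lambda'|\,\big|\{s'\in[0,t]:|\theta(s';P)-c|\le2w\}\big|,\end{aligned}\tag{12}$$

where $C_0$ is independent of $P$, $w$ and $t$. As $w\to0$, the measure on the right decreases to $\Delta_t(P)$.

Put $h=1/(2LC_0)$ and suppose $\Delta_t(P)\le h$. For small $w$ and $\lambda\neq\lambda'$, the right-hand side of (12) is then less than that of (11). Hence:

(∗) For each $s\le t$, at most one $\lambda$ satisfies $\theta(s;P_\lambda)=c_\lambda$, and at most one satisfies $\hat\theta(s;P_\lambda)=c_\lambda$.

The dwell sets in $[0,t]$ of the uncountably many maps $P_\lambda$ are therefore pairwise disjoint, so one of them has measure zero. That map satisfies $\Delta_{t'}(P_\lambda)\le h$ with $t'=\min\{t+h,T^\star\}$.

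Start from $t=0$ and $P=Q$. Since $h$ is fixed, finitely many repetitions yield $P\in\mathcal U$ with $\Delta_{T^\star}(P)\le h$. Apply (∗) once more, with $s=t=T^\star$. For all but at most one $\lambda$ in the interval, $\hat\theta(T^\star;P_\lambda)\ne c_\lambda$. ∎

### B. Proof of Lemma 4

Suppose that a scheme of order 2 is exact at $3D$, and fix an initial function. Up to that time it reads the map near a distant maximizer along a path that cannot adapt to those readings. We show that its response to a narrow bump is then small on average, although the maximizer moves by a definite amount.

We use the following form of Rademacher's theorem [21, Ch. 6]. A Lipschitz map from an open subset of a separable Banach space $E$ into a Hilbert space is Gateaux differentiable outside a Haar null Borel set $\mathcal N$. This means that some Borel probability measure on $E$ vanishes on every translate of $\mathcal N$.

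Translate that measure so that its support contains 0. Fubini's theorem then shows that, for each finite-dimensional subspace $V$, there are arbitrarily small $x\in E$ for which $\mathcal N\cap(x+V)$ is Lebesgue null in $x+V$.

**Step 1: the path is fixed.** The set $\theta([0,D])$ does not depend on the map. Choose an interior quadratic $Q_0$ whose maximizer is at distance more than 2 from this set. Shift coordinates so that this maximizer is 0. Let $E$ be the closure of $C_c^\infty(-2,2)$ in $C^3$, and let $\mathcal U$ be a small open ball around $Q_0$ in $Q_0+E$.

For $Q\in\mathcal U$, the signals $Y$ and $\theta$ on $[0,2D]$ do not depend on $Q$. So for $t\le3D$, equation (1) reads the map at points

$$p_i(t)=\theta(t-\tau_i-D)$$

that do not depend on $Q$. If $t<\tau_i+D$, nothing is read, and we set $p_i(t)=3$, where all perturbations vanish.

Let $\nu(S)=|\{s\in[0,2D]:\theta(s)\in S\}|$. For $Q,\tilde Q\in\mathcal U$ and $t\le3D$, Lemma 1 and (1) give

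$$|X(t)-\tilde X(t)|\le C\int|J^2(Q-\tilde Q)|\,d\nu,\tag{13}$$

$$|\dot X(t)-\dot{\tilde X}(t)|\le C\sum_i\Big(|(X-\tilde X)(t-\tau_i)|+|J^2(Q-\tilde Q)(p_i(t))|\Big).\tag{14}$$

Thus $Q\mapsto X$ is Lipschitz from $\mathcal U$ into $H^1(0,3D)$. By density of smooth maps, $\hat\theta(3D)=\theta^\star(Q)$ on all of $\mathcal U$.

Below, $C$ is independent of the small parameters $W$ and $w$.

**Step 2: a two-parameter family.** Fix $\phi\in C_c^\infty(-2,2)$ with $\phi(x)=x$ on $[-1,1]$. Fix $\rho_0\in(0,\frac12)$ so small that $Q_0-Q_0'(c)\phi$ lies in the concentric half of $\mathcal U$ whenever $|c|\le2\rho_0$.

Let $\mathcal B_W$ be the set of $t\in[0,3D]$ at which $0<|p_i(t)-p_j(t)|\le4W$ for some $i,j$. These sets decrease to the empty set as $W\to0$, so

$$\varepsilon_W:=W+|\mathcal B_W|\to0 .$$

Put $\nu_W(S)=\sum_i|\{t\in\mathcal B_W:p_i(t)\in S\}|$. The measure $\nu+\nu_W/\varepsilon_W$ has mass at most $C$. Averaging over $c_0\in[-\rho_0,\rho_0]$, we find an interval $I=[c_0-2W,c_0+2W]$ with

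$$\nu(I)\le CW,\qquad\nu_W(I)\le CW\varepsilon_W.\tag{15}$$

Fix $\eta_0\in C_c^\infty(-2,2)$ equal to $x^2/2$ on $[-1,1]$, and put $\eta(x)=W^2\eta_0((x-c_0)/W)$. By the differentiability theorem, there is $P$ arbitrarily close to $Q_0$ such that $Q\mapsto X$ is Gateaux differentiable at almost every point of $\mathcal U\cap(P+\operatorname{span}\{\phi,\eta\})$.

For $\xi=(c,\lambda)$ in $\Xi=\{|c-c_0|<W/2,\ |\lambda|<W^2\}$, define

$$Q_\xi=P-P'(c)\,\phi+\lambda\big(\eta-(c-c_0)\phi\big).$$

For small $W$ and $P$ close to $Q_0$, these maps lie in $\mathcal U$, and $\theta^\star(Q_\xi)=c$. Since $P''(c)+\lambda<0$, the map $\xi\mapsto Q_\xi$ is a diffeomorphism onto an open part of that plane. So differentiability holds at $Q_\xi$ for almost every $\xi$.

**Step 3: linearization.** For such $\xi$, let $Z_\beta$ be the derivative of $X$ in the direction $\beta\in E$, with $Z_\beta=0$ for $t\le0$. We claim that

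$$\dot Z_\beta(t)=\sum_iA_i(t,\xi)Z_\beta(t-\tau_i)+\sum_iB_i(t,\xi)J^2\beta(p_i(t))\tag{16}$$

for measurable matrices $A_i,B_i$ that are bounded by $C$ and independent of $\beta$.

To see this, take a sequence of directions with dense span. By (14), for almost every $(t,\xi)$ and all rational combinations $\beta$ of these directions,

$$|\dot Z_\beta(t)|\le C\big|\big(Z_\beta(t-\tau_i),J^2\beta(p_i(t))\big)_i\big| .$$

The inequality extends to real combinations. So $\dot Z_\beta(t)$ is a linear function, of norm at most $C$, of the finite-dimensional vector on the right. Extend this function by zero on the orthogonal complement of the span of those vectors. The Gram–Schmidt procedure shows that the result is measurable. By continuity in $L^2$, (16) holds for every $\beta\in E$.

Let the row vector $\Psi(t,\xi)$ solve the adjoint equation

$$\dot\Psi(t)=-\sum_{i:\,t+\tau_i\le3D}\Psi(t+\tau_i)A_i(t+\tau_i),\qquad\Psi(3D)=(1,0,\dots,0).$$

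Both $\Psi$ and $\dot\Psi$ are measurable and bounded by $C$. Differentiate the identity $\hat\theta(3D)=\theta^\star(Q)$ in the direction $\beta$, and integrate $\frac d{dt}(\Psi Z_\beta)$. This gives

$$\frac{\beta'(c)}{|Q_\xi''(c)|}=\int_0^{3D}\Psi(t,\xi)\sum_iB_i(t,\xi)J^2\beta(p_i(t))\,dt.\tag{17}$$

**Step 4: the coefficient of the Hessian.** Let $\mathcal G$ be the set of $t\notin\mathcal B_W$ at which some $p_i(t)$ lies in $[c_0-W,c_0+W]$. Call this point $p(t)$. Each $p_j(t)$ then either equals $p(t)$ or lies outside $I$. Let $b(t,\xi)$ be the total coefficient of $\beta''(p(t))$ in (16).

Write $f(t,\xi)$ for the right-hand side of (1) along the solution for $Q_\xi$. By (13) and (14), it is Lipschitz in $\xi$, uniformly in $t$.

Take $\beta=\partial_\lambda Q_\xi=\eta-(c-c_0)\phi$, so that $\dot Z_\beta=\partial_\lambda f$ almost everywhere. This direction satisfies

- $|\beta|+|\beta'|\le CW$ everywhere;
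- $|\beta''|\le C$ on $I$ and $|\beta''|\le CW$ outside $I$;
- $\beta''(p(t))=1$ for $t\in\mathcal G$.

By (13) and (15), $|Z_\beta|\le CW$. Hence (16) gives

$$|b(t,\xi)-\partial_\lambda f(t,\xi)|\le CW\qquad\text{a.e. on }\mathcal G\times\Xi .\tag{18}$$

**Step 5: a narrow bump.** Write $\nu=\nu^{\rm ac}+\nu^{\rm s}$ for the Lebesgue decomposition, with $\nu^{\rm s}$ carried by a Lebesgue null Borel set $S$. Put $\mathcal G_0=\{t\in\mathcal G:p(t)\notin S\}$. For $w<W/2$ define

$$R_w(t,\xi)=\int_{\mathcal G_0\cap[0,t]}\partial_\lambda f(s,\xi)\,\frac1w\psi''\Big(\frac{p(s)-c}w\Big)ds .$$

Insert $\beta=\beta_{w,c}$ in (17). Its support lies in $[c_0-W,c_0+W]$, and $\beta'(c)=1$. For almost every $\xi$ we obtain

$$\frac1L\le\int_0^{3D}\Psi\,\partial_tR_w\,dt+\frac Cw\big(W\nu+\nu_W+\nu^{\rm s}\big)([c-w,c+w]).\tag{19}$$

Here $W\nu$ accounts for the error in (18) and for the terms containing $\beta$ and $\beta'$. The measure $\nu_W$ accounts for the times in $\mathcal B_W$, and $\nu^{\rm s}$ for those in $\mathcal G\setminus\mathcal G_0$.

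Keep $W$ fixed and let $w\to0$ along a sequence. We claim that $R_w(t,\cdot)\to0$ weakly in $L^1(\Xi)$ for every $t$. For $\chi\in C_c^\infty(\Xi)$, integration by parts in $\lambda$ and then in $c$ gives

$$\int_\Xi\chi R_w\,d\xi=-\int_{\mathcal G_0\cap[0,t]}\int_\Xi\partial_c\big(f\,\partial_\lambda\chi\big)\,\psi'\Big(\frac{p(s)-c}w\Big)d\xi\,ds .$$

The integrand is bounded and vanishes unless $|c-p(s)|\le w$, so this tends to zero. Moreover,

$$|R_w|\le\frac Cw\,\nu^{\rm ac}([c-w,c+w]),$$

and this majorant converges in $L^1(dc)$. The sequence is therefore uniformly integrable, and the claim follows.

For almost every $c$ we have $\nu^{\rm s}([c-w,c+w])/w\to0$. By Egorov's theorem, the convergence is uniform on a set $\mathcal C\subset(c_0-W/2,c_0+W/2)$ with $|\mathcal C|\ge W/2$. Average (19) over $\xi\in\mathcal C\times(-W^2,W^2)$.

The first term on the right of (19) equals

$$\Psi(3D)R_w(3D,\xi)-\int_0^{3D}\dot\Psi\,R_w\,dt .$$

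Since $\Psi$ does not depend on $w$, its average tends to zero by the claim and dominated convergence in $t$. By Fubini's theorem and (15), the average of the second term is at most

$$\frac CW\big(W\nu(I)+\nu_W(I)\big)+o(1)\le C\varepsilon_W+o(1).$$

Thus $1/L\le C\varepsilon_W$ for all small $W$. This contradicts $\varepsilon_W\to0$. ∎
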